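\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N_0}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Debiasing of Loadings in Poisson PCA\\ by the Iterative Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential family PCA for count data gives every row its own scores, so loadings are hard to debias when the number of features $d$ is fixed. Huang and Lee proved that two rounds of the iterative bootstrap leave a bias of $O(n^{-2})$, assuming an expansion of the initial bias. We remove that assumption in the Poisson model of rank $k$. For almost every loading matrix and arbitrary bounded, nondegenerate scores, $N$ rounds applied to a suitable initial estimator leave a bias of $O(n^{-N-1+\varepsilon})$. We also let $N$ grow and show, by matching lower bounds, that the method attains the optimal exponent in the trade-off between bias and variance. Over an explicit range of $H$, the least root mean square error compatible with bias $e^{-H}$ is $n^{-1/2}\exp\{\tau^{1+o(1)}\}$. Here $\tau=H^{k/(2d-k)}$ if the rows of the loading matrix lie in an open half-space, and $\tau=(\log H)^{2k/(d-k)}$ otherwise.
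\end{abstract}

\section{Introduction}
Word counts, species abundances and listening histories are often summarized by a few latent components. Exponential family PCA \citep{collins} does this through a low-rank matrix of natural parameters. Following \citet{huang}, we call its Poisson version Poisson SVD. Each new row brings new unknown scores. The loadings are therefore subject to the incidental parameter problem when the sample size $n$ grows and the number of features $d$ does not.

\citet{huang} correct estimated loadings with Scholz's iterative bootstrap. Their Theorem~1 gives a bias of $O(n^{-2})$ after two rounds. It assumes, after \citet{guerrier}, that the initial estimator of a parameter $\pi$ has bias
\begin{equation}\label{expansion}
c(n)+n^{-1}(\text{linear in }\pi)+n^{-2}(\text{quadratic in }\pi)+O(n^{-3}),
\end{equation}
with $c(n)$ free of the parameters. This expansion is not verified for Poisson SVD, and the variance of the corrected estimator is left open.

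In regular models much more is known. Each bootstrap round gains a power of $n$ \citep{hallmartin}, so two rounds give $O(n^{-3})$ for smooth functions of means \citep{chang}. Many rounds and high dimensions are studied by \citet{jiao}, \citet{kz} and \citet{schaefer}, and inconsistent initial estimators by \citet{zhang}. These results do not cover a growing number of scores that cannot be estimated consistently. For nonlinear factor models, \citet{xu} remove the first-order bias by the parametric bootstrap when both dimensions grow. For fixed $d$, \citet{sajama} fit a nonparametric distribution of scores. The approach closest to ours is functional differencing \citep{bonhomme} and its approximate versions \citep{dhaene,beyhum}. From them we take the idea of estimating functions whose mean is nearly zero for every value of the incidental parameter.

We prove a bias theorem for Poisson SVD with fixed $d$ that does not need \eqref{expansion}. Two rounds give $O(n^{-3+\varepsilon})$, further rounds give any polynomial order, and a growing number of rounds gives a bias below every power of $n$. We bound the variance as well, and show that no estimator has a better exponent in the resulting trade-off. The bootstrap recursion is the one used by Huang and Lee. We apply it to a new initial estimator in place of joint maximum likelihood, and we resample rows.

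Section~\ref{background} describes the model and the obstacle. Section~\ref{method} gives the procedure and the theorems, and Section~\ref{conclusion} discusses their scope. The proofs are in the appendix.

\section{Background and Motivation}\label{background}
\subsection{Poisson SVD with a fixed number of features}
Fix $d>k\ge1$, and put $q=d-k$ and $L=\log n$. The rows $x_1,\dots,x_n\in\N^d$ are independent, with laws $p_{\theta_i}$, where
\[
p_\theta(x)=\frac1{x!}\exp\Bigl(x\cdot\theta-\sum_je^{\theta_j}\Bigr),\qquad \theta_i=\mu+Va_i .
\]
Here $x!$ is the product of the factorials of the coordinates. The main effects $\mu$, loadings $V$ and scores $a_i\in\R^k$ are fixed and unknown.

Suppose that the top $k\times k$ block of $V$ is invertible, and use the first $k$ coordinates $y_i$ of $\theta_i$ as scores. With $\tilde y=(1,y^\top)^\top$, the model becomes
\[
\theta_i=(y_i,\Pi\tilde y_i),\qquad \Pi=(b,W)\in\R^{q\times(k+1)},\qquad V=\begin{pmatrix}I_k\\W\end{pmatrix}.
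\]
The target is $\pi(\Pi)$ for a real-analytic function $\pi:\R^{q\times(k+1)}\to\R$. Examples are the entries of $W$, of the projection onto the span of $V$, and of the unit loading vector when $k=1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

\subsection{A motivating example}
Split a row as $x=(x',x'')\in\N^k\times\N^q$. The sufficient statistic for its score is
\[
\omega_x=V^\top x=x'+W^\top x'',
\]
which we call the frequency of $x$. Take $d=2$ and $k=1$. If $W=1$, many rows share a frequency, and conditioning on it eliminates the score. If $W$ is irrational, the frequency determines the row and conditioning leaves nothing.

For typical $W$, however, rows with counts up to $m$ have frequencies only about $1/m$ apart. Their probabilities can then be combined so that the score cancels very accurately. The price is that such rows are rare, with probability $\exp(-m^{1+o(1)})$. Our results come from finding the size $m$ needed for a given accuracy.

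\section{Methodology}\label{method}
\subsection{Iterative Bootstrap Bias Correction}
Let $\hat p^{(0)}$ be the empirical distribution of a sample of rows. Let $\hat p^{(j+1)}$ be that of a resample of the same size from $\hat p^{(j)}$. For an initial estimator $\Psi(\hat p^{(0)})$ of $\Pi$, the estimator after $N$ rounds is
\begin{equation}\label{ib}
\hat\pi_N=\sum_{j=0}^N(-1)^j\binom{N+1}{j+1}E^*\bigl[\pi(\Psi(\hat p^{(j)}))\bigr],
\end{equation}
where $E^*$ averages over the resampling. For $N=2$ the weights are $3,-3,1$, as in \citet{huang}. Our choice of $\Psi$ is given in Section~\ref{initial}.

Fix $M\ge1$, $0<\kappa<1/3$ and $\Pi_0=(b_0,W_0)$ with $\|\Pi_0\|<M$.

\begin{assumption}\label{scores}
The parameters belong to the class $\mathcal P_n$ defined by
\[
\|\Pi-\Pi_0\|\le n^{-1/4},\qquad y_i\in[-M,M]^k,\qquad \frac1n\sum_{i=1}^n\tilde y_i\tilde y_i^\top\succeq\kappa I .
\]
\end{assumption}

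Our estimator does not use $\Pi_0$. Uniformity over a neighborhood serves to exclude superefficiency.

Call the loadings \emph{one-sided} if the origin lies outside the convex hull of the rows of $V$, and \emph{two-sided} if it lies in the interior of the hull. Both properties are open. For $k=1$ they mean that the loadings have a common sign, or have both signs.

\begin{assumption}\label{generic}
The loadings at $\Pi_0$ are one-sided or two-sided, and for every $\sigma>1$,
\[
\inf_{0\ne\ell\in\Z^k}|\ell|^{\sigma k/q}\dist(W_0\ell,\Z^q)>0,\qquad
\inf_{0\ne\ell\in\Z^q}|\ell|^{\sigma q/k}\dist(W_0^\top\ell,\Z^k)>0 .
\]
\end{assumption}

This holds for Lebesgue-almost every $W_0$. The inequalities follow from the Borel--Cantelli lemma. If the origin is on the boundary of the hull, Carath\'eodory's theorem makes some $k$ rows linearly dependent, which happens on a null set. Define
\[
\tau(H)=\begin{cases}H^{k/(2d-k)}&\text{for one-sided loadings},\\ (\log H)^{2k/(d-k)}&\text{for two-sided loadings}.\end{cases}
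\]

\begin{theorem}\label{upper}
Let $0<\varepsilon\le1/5$, let Assumption~\ref{generic} hold, and let $n$ be sufficiently large. Suppose that $1\le N+1\le n^{1/120}$ and that $H=(N+1)L$ satisfies $\tau(H)^{1+\varepsilon}\le L$. Then, throughout $\mathcal P_n$, the estimator of Algorithm~1 satisfies
\begin{align}
|E\hat\pi_N-\pi(\Pi)|&\le\bigl\{(N+1)^{34}\,n^{-1+\varepsilon}\bigr\}^{N+1},\label{bias}\\
\bigl\{E(\hat\pi_N-\pi(\Pi))^2\bigr\}^{1/2}&\le n^{-1/2}\exp\{\tau(H)^{1+\varepsilon}\}.\label{rmse}
\end{align}
\end{theorem}

For fixed $N$ and small $\varepsilon$ the conditions hold for all large $n$. In particular, two rounds leave a bias of $O(n^{-3+3\varepsilon})$. Replacing $E^*$ by Monte Carlo averages does not change the expectation, so \eqref{bias} holds for any numbers of resamples. Using $4^Nn$ independent chains adds only $O(1/n)$ to the variance. The theorem is proved in Appendix~\ref{proofupper}.

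\subsection{Initial Estimator}\label{initial}
We solve an estimating equation from which the scores cancel up to $e^{-2H}$. For a real pilot value $\bar\Pi$, put
\[
\eta=\varepsilon/5,\qquad K=\exp\{\tau(H)^{1+4\eta}\},\qquad \rho=H^{-4},
\]
where the case in the definition of $\tau$ is read from $\bar\Pi$. Consider functions $g_\Pi:\N^d\to\mathbb C^{q\times(k+1)}$, indexed by complex $\Pi$ with $\|\Pi-\bar\Pi\|<\rho$. We call this family \emph{$H$-accurate at $\bar\Pi$} if it has two properties.
\begin{enumerate}
\item[(a)] The functions have a common finite support, are holomorphic in $\Pi$, are real for real $\Pi$, and satisfy $\|g_\Pi(x)\|\le K$.
\item[(b)] There is $\xi\in\R^k$ with $M|\xi|_1\le\frac12\log K$ such that, for real $\Pi$, $y\in[-M,M]^k$ and $\theta=(y,\Pi\tilde y+u)$, we have at $u=0$
\[
\|E_\theta g_\Pi\|\le e^{-2H},\qquad
\|\partial_{u_j}E_\theta g_\Pi-w(\theta)e_j\tilde y^\top\|\le e^{-2H}\quad(1\le j\le q).
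\]
Here $w(\theta)=\exp(\xi\cdot y-\sum_le^{\theta_l})$, and $e_j$ is a coordinate vector.
\end{enumerate}

\begin{proposition}\label{family}
Put $r_n=\exp\{-L/(\log L)^2\}$. Under Assumption~\ref{generic} and for large $n$, an $H$-accurate family at $\bar\Pi$ exists whenever $\|\bar\Pi-\Pi_0\|\le2r_n$, $H\ge L$ and $\tau(H)^{1+\varepsilon}\le L$.
\end{proposition}

The proof is in Appendix~\ref{prooffamily}. Fix one such family for each pair $(\bar\Pi,H)$ that admits one. For a distribution $p$ on $\N^d$, let $\Psi(p)$ be the real root of
\[
\psi(\Pi,p):=\sum_xg_\Pi(x)p(x)=0,\qquad \|\Pi-\bar\Pi\|\le\rho^2/K^3 .
\]
If there is no family, or no unique root, set $\Psi(p)=\bar\Pi$.

A first pilot comes from polynomial approximation. Let $M'$ bound the coordinates of $(y,\Pi\tilde y)$ for $y\in[-M,M]^k$ and $\|\Pi\|\le M$. In the matrix $(1,\theta^\top)^\top\tilde y^\top$, replace each $\theta_j=\log\lambda_j$ by its Taylor polynomial about $\lambda_j=e^{M'}$ of degree $\lceil L/(\log L)^{3/2}\rceil$. Write the result as $\sum_xP_x\lambda^x$.

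\medskip
\noindent\textbf{Algorithm 1} (Debiasing with $N$ bootstrap rounds).
\begin{enumerate}
\item Split the rows uniformly at random into three groups whose sizes differ by at most one.
\item Average $x_i!\,P_{x_i}$ over group 1. With $S_1$ the first $k+1$ rows of this average and $S_2$ the others, take $S_2S_1^{-1}$ as the first pilot.
\item Using this pilot and $H=L$, evaluate $\Psi$ at the empirical distribution of group 2. This is the second pilot.
\item Using the second pilot and $H=(N+1)L$, compute \eqref{ib} from group 3.
\end{enumerate}
The entries of each pilot are rounded to multiples of $1/n$. A pilot that is undefined or has norm above $M+1$ is replaced by zero. Thus $\Psi$ is bounded, and only finitely many families are chosen.

\subsection{Optimality of the Correction}
When no unbiased estimator exists, reducing the bias can force the variance to diverge \citep{doss}. The next theorem gives the price in Poisson SVD. Bias and root mean square error (RMSE) now refer to their suprema over $\mathcal P_n$.

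\begin{theorem}\label{lower}
Let Assumption~\ref{generic} hold, let $\nabla\pi(\Pi_0)\ne0$, and let $0<\varepsilon<1$. For all sufficiently large $n$:
\begin{enumerate}
\item[(i)] every estimator has RMSE at least $n^{-1/2}\exp\{\tau(L)^{1-\varepsilon}\}$;
\item[(ii)] for $L\le H\le n^{1/5}$, every estimator with bias at most $e^{-H}$ has RMSE at least $n^{-1/2}\exp\{\tau(H)^{1-\varepsilon}\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{prooflower}. The right side of \eqref{bias} is at most $n^{-(N+1)/2}$. Taking $N+1=\lceil2H/L\rceil$ and letting $\varepsilon$ decrease in both theorems therefore gives the following.

\begin{corollary}
Under the hypotheses of Theorem~\ref{lower}, let $L\le H\le n^{1/120}$ and $\tau(H)\le L^{1-c}$ for a fixed $c>0$. The least RMSE among estimators with bias at most $e^{-H}$ is
\[
n^{-1/2}\exp\{\tau(H)^{1+o(1)}\}.
\]
With $H=L$, this is also the minimax RMSE without a bias constraint.
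\end{corollary}

The two types of loadings behave very differently.

\emph{One-sided loadings.} The minimax RMSE is $n^{-1/2}\exp\{(\log n)^{k/(2d-k)+o(1)}\}$. A bias of $\exp\{-(\log n)^\gamma\}$ is attainable with RMSE $n^{-1/2+o(1)}$ if $\gamma<2d/k-1$. If $\gamma>2d/k-1$, it forces the RMSE above every power of $n$.

\emph{Two-sided loadings.} The minimax RMSE is $n^{-1/2}\exp\{(\log\log n)^{2k/(d-k)+o(1)}\}$. If $d>3k$, a bias of $\exp(-n^{1/120})$ is attainable with RMSE $n^{-1/2+o(1)}$. If $d<3k$, the same transition as above occurs for a bias of $\exp[-\exp\{(\log n)^\gamma\}]$ at $\gamma=(d-k)/(2k)$.

\section{Conclusion and Discussion}\label{conclusion}
With a suitable initial estimator, the iterative bootstrap debiases Poisson SVD loadings to every order although $d$ is fixed. Any fixed number of rounds retains the minimax exponent of the RMSE, and a growing number follows the optimal trade-off between bias and variance.

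The results are asymptotic and exclude a null set of loadings. The required sample size depends on $\Pi_0$ and may be very large. The estimating functions come from an existence argument, and we have not studied them numerically. We make no claim about the bootstrap applied to joint maximum likelihood. A practical construction of the estimating functions, the $o(1)$ terms in the exponents, and overdispersed counts remain open.

\appendix
\section*{Appendix}
Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and depend only on $d,k,M,\kappa,\varepsilon,\pi,\Pi_0$. All $o(1)$ terms are uniform in the remaining quantities.

\section{Proof of Proposition~\ref{family}}\label{prooffamily}
We adapt Beurling's argument that a band-limited function is controlled by its values on a dense enough set. The cutoff in the two-sided case is a product from \citet{ingham34}. The one-sided case is suggested by the interior bounds of \citet{rakhmanov} for polynomials bounded on a grid.

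Write $\tau=\tau(H)$, and let $\bar W,\bar V$ correspond to $\bar\Pi$. Put
\[
\delta=\tau^{-(1+\eta)q/k},\qquad Q=\tau^{1+2\eta},\qquad m=\tau^{1+3\eta},\qquad \alpha=\log H\,\log\log H .
\]
Then $\tau\to\infty$, $m\le L\le H$, $K=n^{o(1)}$ and $\exp(m^{1+o(1)})=K^{o(1)}$.

\paragraph{Step 1: Rounding to integer rows.}
For every $x^*\in\R^d$ there is $x\in\Z^d$ with
\begin{equation}\label{round}
|\bar V^\top(x-x^*)|\le\delta,\qquad |x-x^*|\le CQ .
\end{equation}
To see this, consider the lattice $\{(\bar V^\top x/\delta,\,x''/Q):x\in\Z^d\}$. Its dual consists of the vectors $(\delta\ell,\,Q(\ell'-\bar W\ell))$ with $\ell\in\Z^k$, $\ell'\in\Z^q$. A nonzero dual vector has length at least $d$ if $\ell=0$ or $|\ell|\ge d/\delta$. For the other $\ell$, Assumption~\ref{generic} with $\sigma(1+\eta)<1+2\eta$ gives
\[
Q\dist(\bar W\ell,\Z^q)\ge cQ\delta^{\sigma k/q}-CQr_n/\delta\ge d .
\]
The covering radius of a lattice in $\R^d$, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$ \citep{banaszczyk}. The covering radius is thus at most $1/2$, which gives \eqref{round}.

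\paragraph{Step 2: Cutoffs.}
Say that a bounded function $F$ on $\R^k$ has band $\Omega$ if its Fourier transform is supported in $[-\Omega,\Omega]^k$. Bernstein's inequality $\|\partial_jF\|_\infty\le\Omega\|F\|_\infty$ and Taylor's series give
\begin{equation}\label{bernstein}
|F(s+\Delta)-F(s)|\le(e^{\Omega|\Delta|_1}-1)\|F\|_\infty\qquad(s\in\R^k,\ \Delta\in\mathbb C^k).
\end{equation}
In each case we define a map $\omega(s)$, a weight $R(s)$, Gaussians $\gamma_y(s)=\gamma_0(s)e^{y\cdot\omega(s)}$ and a cutoff $\chi(s)=\prod_j\chi_1(s_j)$. Write $\sinc t=(\sin t)/t$.

\emph{Two-sided case.} Let $\Omega_0$ be a large constant, let $\xi=0$, and set
\[
\omega(s)=s,\quad R(s)=m+|s|,\quad \gamma_0(s)=e^{-\sum_js_j^2/H},\quad \chi_1(t)=\prod_{1\le j\le H^3}\sinc(e\alpha t/j).
\]
The cutoff has band $C\alpha\log H$, and $|t\chi_1(t)|\le1$ on $\R$. Use $|\sinc z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, taking the second bound for the factors with $j\le\alpha|t+\Delta|$. This gives
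\begin{equation}\label{decay}
|\chi_1(t+\Delta)|\le Ce^{-\alpha|t|}\qquad\bigl(t\in[-H^2,H^2],\ |\Delta|\le1/(\alpha\log H)\bigr).
\end{equation}

\emph{One-sided case.} Let $\Omega_0=C\sqrt{\alpha H}$ with $C$ large, $a=\sqrt{m\log m}$ and $\xi=(9a^2,\dots,9a^2)$. Set
\[
\omega(s)=(s_1^2,\dots,s_k^2),\quad R(s)=m,\quad \gamma_0(s)=e^{-\alpha\sum_js_j^2},\quad \chi_1(t)=1-\int_{t-2a}^{t+2a}\nu .
\]
Here $\nu$ is the probability density proportional to $\sinc^{2l}(et/a)$, with $l=\lceil3a\Omega_0\rceil+1$. Its mass outside $[-a,a]$ is at most $C\sqrt l\,e^{-2l}\le e^{-l}$. Hence $0\le\chi_1\le e^{-l}$ on $[-a,a]$, and $\chi_1(t)\ge1/2$ for $|t|\ge3a$. The cutoff is even and has band $C\Omega_0$.

For $f$ of band $\Omega_0$ on $\R$, the function $f(z)\exp(-\Omega_0\sqrt{9a^2-z^2})$ is bounded on the plane slit along the real rays $|t|\ge3a$. This is because $\operatorname{Re}\sqrt{9a^2-z^2}\ge|\operatorname{Im}z|$. The Phragm\'en--Lindel\"of principle gives $\|f\|_\infty\le e^{3a\Omega_0}\sup_{|t|\ge3a}|f(t)|$. Therefore
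\begin{equation}\label{gap}
\sup_{|t|\le a}|\chi_1f|\le\sup_{|t|\ge3a}|\chi_1f| .
\end{equation}

\emph{Both cases.} On $\R^k$ we have $|\chi|\le1$ and $R|\chi|\le Cm$. If $f$ has band $\Omega_0$, then $\chi f$ has a band $\Omega\le H$, where $\Omega=\tau^{q/k+o(1)}$ in the two-sided case and $\Omega=\tau^{1/2+q/k+o(1)}$ in the one-sided case. Thus, respectively,
\begin{equation}\label{mesh}
\delta\Omega\to0,\qquad \delta\Omega/a\to0 .
\end{equation}
For $y\in[-M,M]^k$, the Fourier transform of $\gamma_y$ is bounded by $CH^{k/2}e^{H(|y|^2-|t|^2)/4}$ and by $e^{-|t|^2/(8\alpha)}$, respectively. Truncating it to $[-\Omega_0,\Omega_0]^k$ gives a real function $f_y$ with
\begin{equation}\label{truncate}
\|f_y-\gamma_y\|_\infty+\|\nabla(f_y-\gamma_y)\|_\infty\le e^{-3H}.
\end{equation}

\paragraph{Step 3: Sampling.}
Let $\mathcal V$ be the space of pairs $F=(F_0,F_1)=\chi f$, where $f:\R^k\to\R\times\R^q$ is the inverse Fourier transform of an integrable function supported in $[-\Omega_0,\Omega_0]^k$. In the one-sided case we also require $f$ to be even in each coordinate. Put
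\[
\|F\|_{\mathcal V}=\sup_s\{|F_0(s)|+R(s)|F_1(s)|\}.
\]
Apply \eqref{bernstein} to $F_0$ and $F_1$, and in the two-sided case also to each $s_jF_1$. For complex $\Delta$ with $\Omega|\Delta|\le1$ we get
\begin{equation}\label{shift}
|F_0(s+\Delta)-F_0(s)|+R(s)|F_1(s+\Delta)-F_1(s)|\le C\Omega|\Delta|\,\|F\|_{\mathcal V}.
\end{equation}
Let $D=\R^k$ in the two-sided case and $D=[a,\infty)^k$ in the one-sided case. Restricting the supremum in $\|F\|_{\mathcal V}$ to $D$ loses at most a constant factor. In the one-sided case this follows from evenness and \eqref{gap}, applied to one coordinate at a time.

For $s\in D$ we choose real vectors $x^{*0},\dots,x^{*q}$ with $\bar V^\top x^{*j}=\omega(s)$ and all coordinates at least $m$. They have the form $x^{*j}=x^{*0}+R(s)(-\bar W^\top e_j,e_j)$ for $j\ge1$.
\begin{itemize}
\item In the two-sided case, the kernel of $\bar V^\top$ contains a vector $v$ with coordinates in $[c,C]$. Take $x^{*0}=(s,0)+C'R(s)v$ with $C'$ a large constant.
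\item In the one-sided case, take $x^{*0}=(\omega(s)-m\bar W^\top\mathbf 1,\,m\mathbf 1)$.
\end{itemize}
Round these vectors by \eqref{round}. As $Q=o(m)$, the results $x^0,\dots,x^q$ lie in $\N^d$. Let $\mathcal X$ be the set of all rows obtained as $s$ ranges over $D$.

For $x\in\mathcal X$, put $\bar\omega_x=\bar V^\top x$ and define $s_x$ by $\omega(s_x)=\bar\omega_x$, taking positive roots in the one-sided case. Then
\[
|x''|\le CR(s_x),\qquad |x|\le C(m+|\bar\omega_x|).
\]
Define $(SF)_x=F_0(s_x)+x''\cdot F_1(s_x)$. By the Riemann--Lebesgue lemma, $SF\in c_0(\mathcal X)$. For the rows attached to $s$, the distance $|s_x-s|$ is at most $\delta$ in the two-sided case and $\delta/a$ in the one-sided case. So \eqref{mesh} and \eqref{shift} give
\[
(SF)_{x^j}=F_0(s)+(x^{*j})''\cdot F_1(s)+o(1)\|F\|_{\mathcal V},\qquad 0\le j\le q.
\]
Subtracting the equation for $j=0$ from the others bounds $R(s)|F_1(s)|$. That equation then bounds $|F_0(s)|$. Taking the supremum over $D$ and absorbing the error, we obtain
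\begin{equation}\label{sampling}
\|F\|_{\mathcal V}\le C\|SF\|_\infty .
\end{equation}
By the Hahn--Banach theorem, every bounded linear functional $\Lambda$ on $\mathcal V$ therefore equals $\beta S$ for a row vector $\beta\in\ell^1(\mathcal X)$ with $\|\beta\|_1\le C\|\Lambda\|$.

\paragraph{Step 4: Dependence on $W$.}
Let $W$ range over the complex polydisc of radius $2\rho$ about $\bar W$. If $|\bar\omega_x|\le H^2$, define $s_x(W)$ holomorphically by $\omega(s_x(W))=x'+W^\top x''$ and $s_x(\bar W)=s_x$. Otherwise put $s_x(W)=s_x$. Let $S_W$ be the map $S$ with these sample points. Each point moves by at most $CH^2\rho=o(1/\Omega)$, so $\|S_W-S\|=o(1)$ by \eqref{shift}.

Expand $S_W-S=\sum_{\iota\ne0}(W-\bar W)^\iota S_\iota$ over multi-indices $\iota$. The operators $S_\iota$ are real, and Cauchy's estimate gives $\|S_\iota\|\le o(1)(2\rho)^{-|\iota|_1}$. Represent each coordinate of each $S_\iota$ as at the end of Step 3, and sum the series. For $\|W-\bar W\|<\rho$ this gives $S_W=(I+A_W)S$, where the matrix $A_W$ is holomorphic in $W$ and has absolute row sums at most $1/2$. Hence $\beta(W)=\beta(I+A_W)^{-1}$ is holomorphic, is real for real $W$, and satisfies
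\begin{equation}\label{weights}
\beta(W)S_W=\Lambda,\qquad \|\beta(W)\|_1\le C\|\Lambda\|.
\end{equation}

\paragraph{Step 5: The estimating functions.}
Fix an entry $(j,l)$ with $1\le j\le q$ and $0\le l\le k$. Regard $F_{1,j}/(\chi\gamma_0)$ as a function of $\omega$. Let $\Lambda F$ be its value at $\xi$ if $l=0$, and its derivative in $\omega_l$ at $\xi$ otherwise. At that point $\chi\ge2^{-k}$. Moreover $1/\gamma_0$ equals $1$ in the two-sided case and $e^{9k\alpha a^2}$ in the one-sided case, where $\alpha=m^{o(1)}$. Bernstein's inequality gives $\|\Lambda\|\le\exp(m^{1+o(1)})$.

With $\beta(W)$ from \eqref{weights}, define the $(j,l)$ entry of $g_\Pi(x)$ as
\[
x!\,e^{-b\cdot x''}\beta_x(W)\,(\chi\gamma_0)(s_x(W))
\]
if $x\in\mathcal X$ and $|\bar\omega_x|\le H^2$, and as zero otherwise. The support is finite. On it,
\[
x!\,|e^{-b\cdot x''}|\le\exp(Cm\log m+C|\bar\omega_x|\log H),\qquad |(\chi\gamma_0)(s_x(W))|\le Ce^{-\alpha|\bar\omega_x|}.
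\]
The second bound follows from \eqref{decay} in the two-sided case and from the form of $\gamma_0$ in the one-sided case. Since $\alpha/\log H\to\infty$, property (a) follows.

For real $\Pi$ and $\theta=(y,\Pi\tilde y+u)$, the expectation of this entry is
\[
\exp\Bigl(-\sum_ie^{\theta_i}\Bigr)\sum_{x\in\mathcal X,\ |\bar\omega_x|\le H^2}\beta_x(W)\,(\chi\gamma_y)(s_x(W))\,e^{u\cdot x''}.
\]
Consider the sum over $x$ and its first derivatives at $u=0$. Restoring the terms with $|\bar\omega_x|>H^2$, where $\gamma_y\le e^{-3H}$, and replacing $\gamma_y$ by $f_y$ changes them by $O(Kme^{-3H})$. By \eqref{weights}, the sum then equals $\Lambda(\chi f_y,0)=0$. By \eqref{weights} and \eqref{truncate}, its derivative in $u_i$ equals
\[
\Lambda(0,\chi f_ye_i)=\mathbf 1\{i=j\}\,\tilde y_l\,e^{\xi\cdot y}+O(Ke^{-3H}),
\]
where $\tilde y_0=1$. Finally $Km=e^{o(H)}$ and $|\xi|=o(\log K)$, which gives (b). \qed

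\section{Proof of Theorem~\ref{upper}}\label{proofupper}
Write $\Pi^*$ for the true parameter. Call an event \emph{negligible} if it has probability $O(\exp(-n^{1/4}))$. By Hoeffding's inequality for sampling without replacement, outside a negligible event the average of $\tilde y_i\tilde y_i^\top$ over each group is at least $\kappa I/2$. We condition on such a split. For the group under consideration, let $n'\ge n/4$ be its size, $p_i$ the laws of its rows, $\bar p$ their average and $\hat p$ its empirical distribution.

\paragraph{Step 1: Concentration.}
The Poisson means are bounded, so $\sum_x\bar p(x)^{1/2}\le C$. Minkowski's inequality then gives
\begin{equation}\label{l1}
E\|\hat p-\bar p\|_1^2\le C/n .
\end{equation}
Each row has $|x_i|>L$ with probability at most $n^{-2}$. So $\hat p$ has at most $2n^{1/3}$ support points outside a negligible event. In that case each resampling step moves the distribution by at most $Cn^{-1/3}$ in conditional mean $\ell^1$ distance. Apply the bounded differences inequality to the sample and to each step. Outside a negligible event,
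\begin{equation}\label{chain}
\|\hat p-\bar p\|_1\le Cn^{-1/3},\qquad \max_{j\le N}\|\hat p^{(j)}-\bar p\|_1\le C(N+1)n^{-1/3}\le n^{-1/4}.
\end{equation}

\paragraph{Step 2: The root.}
Put $r=\rho^2/K^3$ and $\varrho=\rho^2/K^6$. Suppose that the pilot satisfies
\begin{equation}\label{pilot}
\|\bar\Pi-\Pi^*\|\le\min(r_n,r/2),
\end{equation}
so that Proposition~\ref{family} applies. The group average $\Sigma$ of $w(\theta_i)\tilde y_i\tilde y_i^\top$ satisfies $\Sigma\succeq cK^{-1/2}I$. For real $\Pi$ with $\|\Pi-\Pi^*\|\le e^{-H}$, use (b) and Taylor's formula with $u_i=(\Pi^*-\Pi)\tilde y_i$. This gives
\[
\psi(\Pi,\bar p)=(\Pi^*-\Pi)\Sigma+O(Ke^{-2H}).
\]
By (a), the second derivatives of $\psi$ in $\Pi$ are $O(K\rho^{-2})$ within distance $\rho/2$ of $\bar\Pi$. Taking differences with step $e^{-H}$, we see that the Jacobian $\dot\psi$ at $(\Pi^*,\bar p)$ differs from $\Delta\mapsto-\Delta\Sigma$ by $O(K\rho^{-2}e^{-H})=o(1/K)$. Hence $\|\dot\psi^{-1}\|\le K$.

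Let $p$ be a complex sequence with $\|p-\bar p\|_1\le\varrho$. On the ball $\|\Pi-\Pi^*\|\le2r$, the map $\Pi\mapsto\Pi-\dot\psi^{-1}\psi(\Pi,p)$ has derivative of norm at most $CK^2(r/\rho^2+\varrho/\rho)\le1/2$. It moves $\Pi^*$ by at most $K(e^{-2H}+K\varrho)\le r/4$. It therefore has a unique fixed point in the ball, within $2K\|\psi(\Pi^*,p)\|\le r/2$ of $\Pi^*$. The fixed point is holomorphic in $p$ and real for real $p$. By \eqref{pilot} it equals $\Psi(p)$ when $p$ is a distribution.

Consequently $\Phi(p)=\pi(\Psi(p))-\pi(\Pi^*)$ extends holomorphically to $\|p-\bar p\|_1<\varrho$, where
\begin{equation}\label{root}
|\Phi(p)|\le CK\|\psi(\Pi^*,p)\|\le CK^2\varrho\le1 .
\end{equation}

\paragraph{Step 3: The pilots.}
The statistics $x!\,P_x$ are bounded by $n^{o(1)}$. Their expectation under $p_\theta$ is
\[
\exp\Bigl(-\sum_je^{\theta_j}\Bigr)(1,\theta^\top)^\top\tilde y^\top+O\bigl(e^{-cL/(\log L)^{3/2}}\bigr).
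\]
In the group average of the main term, the upper block is at least $cI$, and the lower block is $\Pi^*$ times the upper block. By Hoeffding's inequality, the first pilot is within $r_n$ of $\Pi^*$ outside a negligible event. This implies \eqref{pilot} for $H=L$, because $\log K\le L^{1-c}$.

Steps 1 and 2 now put the second pilot within $n^{-1/4}$ of $\Pi^*$ outside a negligible event. For $H=(N+1)L$,
\begin{equation}\label{radius}
1/r\le1/\varrho=H^8K^6=(N+1)^8n^{o(1)}\le n^{1/15+o(1)},
\end{equation}
so \eqref{pilot} holds again. Since $|\hat\pi_N|\le C2^N$, negligible events contribute $o(n^{-N-1})$ to the bias and RMSE. We condition on a second pilot satisfying \eqref{pilot} and work in group 3.

\paragraph{Step 4: Reduction to U-statistics.}
Put $J=4(N+1)$. Let $P(p)=\sum_{j=0}^JD_j[p-\bar p,\dots,p-\bar p]$ be the Taylor polynomial of $\Phi$, with $D_j$ symmetric and $j$-linear. Cauchy's estimate and polarization give $\|D_j\|\le(e/\varrho)^j$. For distributions $p$ we always have $|\Phi(p)-P(p)|\le(C/\varrho)^J$. If $\|p-\bar p\|_1\le n^{-1/4}$, the bound improves to $(n^{-1/4}/\varrho)^J$.

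Let $\mathcal Bf(p)$ be the expectation of $f$ at the empirical distribution of $n'$ independent draws from $p$. The binomial theorem turns \eqref{ib} into
\[
\hat\pi_N-\pi(\Pi^*)=\sum_{j=0}^N(I-\mathcal B)^j\Phi(\hat p).
\]
The weights in \eqref{ib} have absolute sum below $2^{N+1}$. So, by \eqref{chain}, replacing $\Phi$ by $P$ changes this statistic by at most $(C/\varrho)^Jn^{-N-1}$ in root mean square.

We now use the contraction of $I-\mathcal B$ on polynomials, as in \citet{schaefer}. On distributions, $P(p)=\int h\,dp^{\otimes J}$ with
\[
h(z_1,\dots,z_J)=\sum_{j=0}^JD_j[\delta_{z_1}-\bar p,\dots,\delta_{z_j}-\bar p],\qquad \|h\|_\infty\le(C/\varrho)^J,
\]
where $\delta_z$ is a point mass. The operator $\mathcal B$ acts on such a kernel by drawing $J$ indices from $\{1,\dots,n'\}$, identifying the arguments whose indices coincide, and averaging. A coincidence has probability at most $J^2/(2n')$. Hence $(I-\mathcal B)^{N+1}P$ has a kernel $h'$ with $\|h'\|_\infty\le(J^2/n')^{N+1}\|h\|_\infty$.

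Under independent sampling from any $p$, the statistic $\sum_{j\le N}(I-\mathcal B)^jP(\hat p)$ has mean $\int(h-h')\,dp^{\otimes J}$. So does the U-statistic with kernel $h-h'$. Two symmetric statistics with equal means for all finitely supported $p$ are identical \citep{halmos}. This is an identity between functions of the data, so it also applies to our non-identically distributed rows. Thus
\begin{equation}\label{ustat}
\hat\pi_N-\pi(\Pi^*)=\sum_{j=0}^JU_j+\mathrm{Rem},\qquad (E\,\mathrm{Rem}^2)^{1/2}\le(C/\varrho)^J(J^2/n)^{N+1}.
\end{equation}
Here $U_j$ is the average of $D_j[\delta_{x_{i_1}}-\bar p,\dots,\delta_{x_{i_j}}-\bar p]$ over distinct indices.

\paragraph{Step 5: Bias.}
The mean of $U_j$ is an average of the terms $D_j[p_{i_1}-\bar p,\dots,p_{i_j}-\bar p]$. Take $p=\bar p+\sum_it_i(p_i-\bar p)$ with complex $t_i$ and $\sum_i|t_i|<\varrho/2$. Property (b) gives $\|\psi(\Pi^*,p)\|\le2e^{-2H}$. By \eqref{root}, $|\Phi(p)|\le e^{-H}=n^{-N-1}$. Cauchy's estimate and polarization in the variables $t_i$ then give
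\[
|EU_j|\le(2e/\varrho)^jn^{-N-1}.
\]
By \eqref{ustat}, the bias is at most $(C\varrho^{-4}J^2/n)^{N+1}$. With \eqref{radius} this proves \eqref{bias}.

\paragraph{Step 6: Mean square error.}
We have $|U_0|\le1/n$. Also $\|D_1\|\le CK^2$ by \eqref{root}, so $EU_1^2\le CK^4/n$ by \eqref{l1}.

For $j\ge2$, the indicator that $i_1,\dots,i_j$ are distinct is the sum of the signs of the permutations fixing that tuple. For each permutation, sum over the tuples that it fixes. A fixed point contributes the argument $n'(\hat p-\bar p)$. A cycle of length $l\ge2$ contributes a factor of at most $n'2^l\le(2\sqrt{n'})^l$. Therefore
\[
|U_j|\le\bigl\{Cj\bigl(\|\hat p-\bar p\|_1+n^{-1/2}\bigr)/\varrho\bigr\}^j .
\]
On the event \eqref{chain}, it follows that $\sum_{j\ge2}|U_j|\le C(J/\varrho)^2n^{-2/3}\le n^{-1/2}$. On the negligible complement, this sum is at most $(C/\varrho)^J=\exp\{o(n^{1/4})\}$. The remainder in \eqref{ustat} is at most $n^{-1/2}$ in root mean square. The RMSE is thus at most $CK^2n^{-1/2}$, which proves \eqref{rmse}. \qed

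\section{Proof of Theorem~\ref{lower}}\label{prooflower}
Choose a unit matrix $\Delta$ along which $\pi$ has derivative $2c_0>0$ at $\Pi_0$. Put $\Pi_t=\Pi_0+t\Delta$ for $|t|\le n^{-1/4}$. At a given $t$, let $E_y$ be expectation for one row with score $y$. For a distribution $G$ of scores on $[-1,1]^k$, let $p_G$ be the mixture law of a row and $\dot p_G$ its derivative in $t$. Let $Y_H$ be the product grid in $[-1,1]^k$ with $\lfloor H/(10k)\rfloor$ equally spaced points per axis, including the endpoints.

The next lemma says that a statistic whose mean is nearly zero for all scores is insensitive to the loadings.

\begin{lemma}\label{rigid}
Let $0<\varepsilon<1$ and $L/4\le H\le n^{1/5}$. For large $n$, all $t$ and $G$ as above, and all $g\in L^2(p_G)$,
\[
\Bigl|\sum_xg(x)\dot p_G(x)\Bigr|\le\exp\{-\tau(H)^{1-\varepsilon}\}\Bigl(\|g\|_{L^2(p_G)}+e^H\max_{y\in Y_H}|E_yg|\Bigr).
\]
\end{lemma}

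\begin{proof}
Scale $g$ so that the last factor equals one. With $(b,W)=\Pi_t$, put
\[
\beta_x=g(x)e^{b\cdot x''}/x!,\qquad F(y)=\sum_x\beta_xe^{\omega_x\cdot y}.
\]
Since $p_G(x)\ge C^{-|x|-1}/x!$, we have
\begin{equation}\label{coef}
|\beta_x|\le C^{|x|+1}(x!)^{-1/2}.
\end{equation}
Thus $F$ is entire, $|F(y)|\le\exp(Ce^{C|\operatorname{Re}y|})$, and $|F|\le Ce^{-H}$ on $Y_H$.

Put $h=\lfloor H/(10k)\rfloor$. By Cauchy's estimate at radius $e^{20k}$, the Taylor polynomial of $F$ of total degree $h-1$ is within $Ce^{-H}$ of $F$ on the closed unit polydisc. There the Lagrange basis polynomials of $Y_H$ have absolute sum at most $(2e)^{kh}\le e^{H/5}$. Hence $|F|\le e^{-H/2}$ on that polydisc.

Write $\tau=\tau(H)$, $m=\tau^{1-\varepsilon/2}$ and $T=\tau^{(1-\varepsilon/4)q/k}$. We claim that
\begin{equation}\label{imag}
|F(is)|\le e^{-m}\qquad(s\in[-T,T]^k).
\end{equation}
We use Hadamard's three circles theorem on complex lines through the origin. Suppose that $f$ is holomorphic on the unit polydisc, bounded there by $A\ge1$, and bounded by $e^{-H/2}$ for $|\zeta|_\infty\le r_0$. Then
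\begin{equation}\label{circles}
|f(\zeta)|\le A\exp\Bigl\{-\frac{H(1-r)}{2\log(1/r_0)}\Bigr\}\qquad(|\zeta|_\infty\le r,\ r_0\le r<1).
\end{equation}

In the one-sided case, choose a basis $v_1,\dots,v_k$ of $\R^k$ with $\sum_j|v_j|\le1$ such that every $Vv_j$ has positive entries for $\Pi$ near $\Pi_0$. By \eqref{coef}, $|F(\sum_jz_jv_j)|\le C$ when all $\operatorname{Re}z_j<1$. Substitute $z_j=2\zeta_j/(1+\zeta_j)$ and take $r_0=1/3$. The points in \eqref{imag} have imaginary $z_j$ with $|z_j|\le CT$, so we may take $1-r=c/T^2$. Then \eqref{circles} gives the bound $Ce^{-cH/T^2}\le Ce^{-c\tau}\le e^{-m}$, because $H=\tau^{1+2q/k}$.

In the two-sided case, take $a=c\log H$ with $c$ so small that $|F(y)|\le e^{\sqrt H}$ when all $|\operatorname{Re}y_j|<a$. Substitute $y_j=(a/\arctan1)\arctan\zeta_j$ and take $r_0=1/(2a)$. Since $T=(\log H)^{2-\varepsilon/2}$, we may take $1-r=e^{-CT/a}=H^{-o(1)}$. Then \eqref{circles} gives the bound $\exp(\sqrt H-H^{1-o(1)})\le e^{-m}$. This proves \eqref{imag}.

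We recover the coefficients as in \citet{ingham36}. By \eqref{coef}, $\sum_{|x|>m}|\beta_x|\le e^{-m}$. For distinct rows $x,z$ of norm at most $m$, Assumption~\ref{generic} gives
\[
T|\omega_x-\omega_z|\ge cTm^{-\sigma q/k}-2Tmn^{-1/4}\to\infty .
\]
Here we take $\sigma(1-\varepsilon/2)<1-\varepsilon/4$ and use $Tm\le\tau^{d/k}=O(n^{1/5})$. Let $\nu$ be a fixed smooth probability density supported in $[-1,1]^k$. Its Fourier transform decays faster than any power, so the separation implies
\[
\sum_{z\ne x,\ |z|\le m}|\hat\nu(T(\omega_x-\omega_z))|\le1/2 .
\]
Integrate $F(iTs)e^{-iT\omega_x\cdot s}$ against $\nu$, with $x$ maximizing $|\beta_x|$ over $|x|\le m$. By \eqref{imag}, this maximum is at most $4e^{-m}$. Thus $|\beta_x|\le4e^{-m}$ for every $x$.

Taking the geometric mean with \eqref{coef} gives $|\beta_x|\le e^{-m/2}C^{|x|+1}(x!)^{-1/4}$. Finally $|g(x)\dot p_G(x)|\le C^{|x|+1}|\beta_x|$. The sum in the lemma is therefore at most $Ce^{-m/2}\le\exp(-\tau^{1-\varepsilon})$.
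\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\hat\pi$ have finite RMSE $\mathcal R$ on $\mathcal P_n$. We may average out any auxiliary randomization. For independent rows with laws $p_{G_i}$, consider the H\'ajek projections $g_i(x)=E[\hat\pi\mid x_i=x]-E\hat\pi$. Orthogonality and differentiation under the expectation give
\begin{equation}\label{hajek}
\sum_i\|g_i\|_{L^2(p_{G_i})}\le(n\Var\hat\pi)^{1/2},\qquad \partial_tE\hat\pi=\sum_i\sum_xg_i(x)\dot p_{G_i}(x).
\end{equation}
We apply Lemma~\ref{rigid} with $\varepsilon/2$ in place of $\varepsilon$.

(i) Since $\tau(3L)=o(L)$, we may assume $\mathcal R\le n^{-1/3}$. We may also clip $\hat\pi$ to the range of $\pi$ on $\|\Pi\|\le M$. Draw the scores independently from a distribution $G$ on $Y=Y_{L/4}$. Restrict the vector of probabilities of $G$ to lie within Euclidean distance $r=1/(L|Y|)$ of the uniform one, $G_0$.

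The second moment matrix of $\tilde y$ is then at least $(1/3-o(1))I$. So Assumption~\ref{scores} holds with probability $1-O(e^{-cn})$. The RMSE under the mixture is at most $\mathcal R+Ce^{-cn}$, and the bias $\upsilon(t,G)$ has absolute value at most $2n^{-1/3}$.

Put $D(t,G)=n^{1/2}t^2+|G-G_0|^2/r^2$, and minimize $\upsilon+5n^{-1/3}D$ over $D\le1$. The value at the center is smaller than every boundary value, so the minimum is interior. At the minimizer,
\[
|\partial_t\upsilon|\le10n^{-1/12},\qquad |\nabla_G\upsilon|\le10n^{-1/3}/r,
\]
where the gradient is taken within the simplex. In particular $\partial_tE\hat\pi\ge c_0$. For $g=\sum_ig_i$, the derivative of $\upsilon$ in the direction $\delta_y-G$ is $E_yg$. Hence $e^{L/4}\max_{y\in Y}|E_yg|\to0$. Lemma~\ref{rigid} and \eqref{hajek} now give
\[
c_0\le\exp\{-\tau(L/4)^{1-\varepsilon/2}\}(\sqrt n\,\mathcal R+1).
\]
Thus $\mathcal R\ge n^{-1/2}\exp\{\tau(3L)^{1-\varepsilon}\}$. This proves (i), and also (ii) for $H\le3L$.

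(ii) Let $H>3L$. We do not clip $\hat\pi$. Take fixed scores that cycle through $\{-1,1\}^k$. Assumption~\ref{scores} still holds if any one score is moved within $[-1,1]^k$. The bias bound therefore gives $|E_yg_i|\le2e^{-H}$ for all $i$, all $t$ and all $y\in[-1,1]^k$. By the bias bound and the mean value theorem, $\partial_tE\hat\pi\ge c_0$ at some $t\in(0,n^{-1/4})$. At this $t$, apply Lemma~\ref{rigid} with $H/2$ to each $g_i$. Summing and using \eqref{hajek},
\[
c_0\le\exp\{-\tau(H/2)^{1-\varepsilon/2}\}\bigl(\sqrt n\,\mathcal R+2ne^{-H/2}\bigr).
\]
Since $ne^{-H/2}\le n^{-1/2}$, this proves (ii).
\end{proof}

\end{document}
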